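\documentclass[leqno]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fma}{\mathtt{fma}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Optimal Partitioning for Matrix-Free Jacobian Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix-free Jacobian chaining finds the cheapest combination of tangents, adjoints and matrix products for a program that has already been cut into a chain of subprograms. We ask where to cut. The search space consists of all evaluation orders of the computational graph and all choices of split positions. We prove that one partition, given by the lower convex hull of cut size against work, is always optimal. It can be computed in almost linear time. If an adjoint costs $\rho>1$ times as much as a tangent, then the problem becomes NP-complete. The same partition remains optimal up to the factor $2\rho/(\rho+1)$, and up to the factor two in the absence of tape memory. A polynomial-time algorithm with any smaller constant factor would beat the factor two for precedence-constrained single-machine scheduling.
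\end{abstract}

\section{Introduction} \label{sec:intro}

This paper builds on Naumann's work on matrix-free Jacobian chaining \cite{N20,N24}. For a given chain $F=F_q\circ\ldots\circ F_1$, his dynamic programming algorithm finds an optimal bracketing of tangents, adjoints and dense matrix products. The case study in \cite[Section~6]{N24} points out that real programs need not come with such a chain. One is obtained there heuristically, by splitting an execution at selected local minima of the number of active variables. To our knowledge, the problem of finding the \emph{best} chain has not been studied.

Related work includes extensions of Jacobian chaining to parallel machines \cite{MN25} and to graphs of subprograms \cite{NSMT23}, both for given subprograms. Small cuts have long been used in algorithmic differentiation (AD) \cite{GW08} under the name of interface contraction \cite{BH96,HBSC97}. The closest guarantee known to us is due to Crane et al.~\cite{C26}. Elimination outwards from one separator of size $k$ approximates {\sc Optimal Vertex Elimination} within $O(k^2)$. That problem has a different search space and is NP-complete \cite{B25}. So is the problem of ordering a computation to minimize the number of registers \cite{S75}.

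We use the classical nesting of parametric minimum cuts \cite{T78,GGT89}. In scheduling it yields the Sidney decomposition \cite{Sid75}, which is known to give 2-approximations \cite{CM99,MQW03,FLV19}. Our objective also depends on a bracketing, and it contains products of three cut sizes. The main new tool is a rounding lemma for arbitrary bracketings (Lemma~\ref{lem:round}).

The rest of this section fixes the cost model. Section~\ref{sec:P} introduces {\sc Jacobian Chain Partitioning} and its exact solution. Section~\ref{sec:W} treats adjoints that are more expensive than tangents. It contains the rounding lemma and a matching hardness result. Limited tape memory is the subject of Section~\ref{sec:M}. We revisit the tunnel flow data of \cite{N24} in Section~\ref{sec:cs} and conclude in Section~\ref{sec:concl}.

Let $G=(V,E)$ be the directed acyclic graph (DAG) of a program $F:\R^n\to\R^m$. It has no isolated vertices. Its $n$ sources form the set $X$ of inputs, and its $m$ sinks are the outputs. We write $T=|E|$ and denote the in-degree of $v$ by $d(v)$.

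A \emph{stage} is a set $S$ with $X\subseteq S\subseteq V$ which contains all predecessors of its members. Unions and intersections of stages are stages. A vertex of $S$ is \emph{live} if it is an output or has a successor outside $S$. The \emph{width} and the \emph{work} of $S$ are
\[
w(S)=\text{number of live vertices of } S\ \geq 1, \qquad e(S)=\sum_{v\in S}d(v).
\]
Work increases strictly under strict inclusion of stages. A \emph{partition} $\Pi$ is a sequence of stages
\[
X=S_0\subsetneq S_1\subsetneq\ldots\subsetneq S_q=V .
\]
Put $x_i=e(S_i)$ and $w_i=w(S_i)$. The operations in $S_i\setminus S_{i-1}$ map the live variables of $S_{i-1}$ to those of $S_i$. They define an elemental function $F_i:\R^{w_{i-1}}\to\R^{w_i}$ with $|E_i|=x_i-x_{i-1}$ edges. A variable that merely stays live adds no edge. Thus, as in \cite{N24}, the elemental DAGs concatenate to $G$.

All Jacobians are treated as dense. Propagation of one tangent through $F_i$ costs $|E_i|$ fused multiply-adds ($\fma$). We charge $\rho\cdot|E_i|$ for one adjoint, where $1\leq\rho\leq\infty$, and we weight the cost of matrix products by $\kappa\geq0$. The model of \cite{N24} is $\rho=\kappa=1$. The value $\rho=\infty$ forbids adjoints.

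It is convenient to identify a split position with its work. Let $g$ be a positive function on a subset of $[0,T]$, to be read as width. \emph{Bracketings} of intervals, and their costs $\cost_g$, are defined by four rules.
\begin{description}
\item[Seed.] The identity is a bracketing of $[x,x]$ with cost zero.
\item[Tangent.] A bracketing of $[s,x]$ extends to $[s,y]$, $y\geq x$, at the additional cost $g(s)(y-x)$.
\item[Adjoint.] A bracketing of $[y,s]$ extends to $[x,s]$, $x\leq y$, at the additional cost $\rho\, g(s)(y-x)$.
\item[Product.] Bracketings of $[x,y]$ and $[y,z]$ combine to one of $[x,z]$. The additional cost is $\kappa\, g(x)g(y)g(z)$ if $x<y<z$. Otherwise one factor is an identity and the step is free.
\end{description}
The points $s,x,y,z$ occurring in a bracketing are its \emph{marks}. A tangent or adjoint step \emph{sweeps} the open interval $(x,y)$ with \emph{anchor} $s$. By induction, every point $t$ of the bracketed interval other than a mark is swept by exactly one step. Its \emph{rate} $c(t)$ is $g(s)$ for a tangent and $\rho\,g(s)$ for an adjoint. The cost of a bracketing is $\int c$ plus the cost of its products.

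Let $\fma(\Pi)$ be the least cost of a bracketing of $[0,T]$ with marks among the $x_i$, where $g(x_i)=w_i$. A sweep across several elemental functions can be split into single steps with the same anchor. Hence $\fma(\Pi)=f_{0,q}$, where $f_{i,i}=0$ and, for $i<j$,
\begin{equation} \label{eqn:dp}
f_{i,j}=\min\Big\{ f_{i,j-1}+w_i|E_j|,\ \ f_{i+1,j}+\rho\,w_j|E_{i+1}|,\ \ \min_{i<k<j}\big(f_{i,k}+f_{k,j}+\kappa\,w_iw_kw_j\big)\Big\}.
\end{equation}
For $\rho=\kappa=1$ this is a restatement of the recurrence in \cite[Section~3]{N24}. It takes $O(q^3)$ operations.

\section{\sc Jacobian Chain Partitioning} \label{sec:P}

Write $\OPT=\min_\Pi\fma(\Pi)$. The decision version of {\sc Jacobian Chain Partitioning} reads as follows.
\begin{quote}
Let $\rho=\kappa=1$. Given a DAG $G$ and an integer $C$, does $G$ have a partition $\Pi$, of any length, with $\fma(\Pi)\leq C$?
\end{quote}

Plot the points $(e(S),w(S))$ for all stages $S$, of which there may be exponentially many. Let $h:[0,T]\to[1,\infty)$ be the function whose graph is their lower convex hull. Let $0=a_0<a_1<\ldots<a_r=T$ consist of the two endpoints and the points where the slope of $h$ changes.

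\begin{lemma} \label{lem:nest}
For each $k$ there is exactly one stage $S_k^*$ with work $a_k$ and width $h(a_k)$. These stages satisfy $X=S_0^*\subsetneq\ldots\subsetneq S_r^*=V$.
\end{lemma}
\begin{proof}
This is the usual uncrossing argument \cite{T78}. We have
\begin{equation} \label{eqn:w}
w(S)=|S|-\big|\{u : u \text{ is not a sink and all successors of } u \text{ lie in } S\}\big| .
\end{equation}
For a fixed set $A$, the indicator of $A\subseteq S$ is supermodular in $S$. Thus $w$ is submodular.

Every vertex of the hull is attained by some stage. Choose $\lambda_0<\ldots<\lambda_r$ so that the slope of $h$ on $[a_{k-1},a_k]$ lies strictly between $\lambda_{k-1}$ and $\lambda_k$. The minimizers of $\ell_k=w-\lambda_ke$ are then exactly the stages with work $a_k$ and width $h(a_k)$. Let $S$ minimize $\ell_k$ and let $S'$ minimize $\ell_l$, where $k\leq l$. Put
\[
\delta=e(S)-e(S\cap S')=e(S\cup S')-e(S')\geq0 .
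\]
Submodularity gives
\[
\ell_k(S\cap S')+\ell_l(S\cup S')\leq \ell_k(S)+\ell_l(S')-(\lambda_l-\lambda_k)\delta .
\]
Hence $S\cap S'$ minimizes $\ell_k$ too. It has the same work as $S$, so $S\subseteq S'$. The case $k=l$ yields uniqueness, and the case $k<l$ yields nesting.
\end{proof}

We call $\Pi^*=(S_0^*,\ldots,S_r^*)$ the \emph{canonical partition} of $G$. It does not depend on $\rho$ or $\kappa$.

\begin{lemma} \label{lem:alg}
The canonical partition can be computed in time $T^{1+o(1)}$. Its length satisfies $r^3=O(T(n+m))$.
\end{lemma}
\begin{proof}
Let $A\subsetneq A'$ be stages. We first minimize $w-\lambda e$ over the stages between them. Create an item of cost $1-\lambda d(v)$ for each $v\in A'\setminus A$. Selecting it forces the selection of the predecessors of $v$ in $A'\setminus A$. Create a further item of cost $-1$ for each vertex whose successors all lie in $A'$ but not all in $A$. Selecting it forces the selection of those successors which lie in $A'\setminus A$. By Equation~(\ref{eqn:w}), a cheapest closed selection yields a minimizer. It is found by one minimum cut computation \cite{P76} in a network of size $O(e(A')-e(A))$.

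Adding a vertex $v$ to a stage changes the width by at most $d(v)$ in absolute value. By Lemma~\ref{lem:nest}, the slopes of $h$ are therefore fractions in $[-1,1]$ with denominators at most $T$. Distinct slopes differ by at least $T^{-2}$. Let $\Lambda$ be the power of two with $2T^2<\Lambda\leq4T^2$, and consider the grid of odd multiples of $1/\Lambda$ in $(-2,2)$. It contains no slope. It has points below all slopes, above all slopes, and between any two of them. Thus each grid value $\lambda$ has a unique minimizer of $w-\lambda e$, and these minimizers run through $S_0^*,\ldots,S_r^*$ in order.

Bisect the grid recursively, as is common for parametric cuts (cf.~\cite{H01}). If the ends of a grid interval have the same minimizer, then discard the interval. If they have minimizers $A\subsetneq A'$, then the minimizer for the middle grid value lies between $A$ and $A'$ and is computed as above. There are $O(\log T)$ rounds. Within a round the sets $A'\setminus A$ are disjoint, so the networks have total size $O(T)$. They are built in time $O(T)$ by labeling each vertex with its current part and with the last part that contains one of its successors. After scaling by $\Lambda$, all capacities can be taken to be polynomially bounded integers. A maximum flow in such a network with $M$ arcs can be found deterministically in time $M^{1+o(1)}$ \cite{vdB23}. This proves the first claim.

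The $r$ segments of the hull are integer vectors $(\Delta e,\Delta w)$ with distinct slopes. We have $\sum\Delta e=T$, and $\sum|\Delta w|\leq n+m$ because $h$ is convex and positive. At least $r/2$ segments satisfy both $\Delta e\leq4T/r$ and $|\Delta w|\leq4(n+m)/r$. At most one is horizontal. Counting integer vectors gives $r/2\leq1+32T(n+m)/r^2$.
\end{proof}

\begin{theorem} \label{the:exact}
The canonical partition solves {\sc Jacobian Chain Partitioning}, that is, $\fma(\Pi^*)=\OPT$. An optimal partition is found in time $|E|^{1+o(1)}$, and an optimal bracketing of it with $O(|E|(n+m))$ further operations.
\end{theorem}
\begin{proof}
Optimality is the case $\rho=1$ of Theorem~\ref{the:approx} below. The time bounds follow from Lemma~\ref{lem:alg} and Equation~(\ref{eqn:dp}).
\end{proof}

\paragraph{Example.}
Consider a routine which combines $k\geq2$ inputs one by one with binary operations, applies $L$ unary operations to the result, and derives $k$ outputs from the last value by one unary operation each. Let $G$ consist of two disjoint copies. Then $n=m=2k$ and $T=2(L+3k-2)$.

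Suppose that the program runs one copy after the other. Every stage along this execution has width at least $k+1$. Any choice of split positions along it therefore costs at least $(k+1)T$. The hull, in contrast, has the vertices
\[
(0,2k),\quad(4k-4,2),\quad(T-2k,2),\quad(T,2k).
\]
On the canonical partition, the bracketing $\dot F_3\cdot((I_2\cdot\bar F_2)\cdot\bar F_1)$ costs $2(T-2k)+4k^2$. Here dots denote tangents and bars denote adjoints. The ratio of the two costs tends to $(n+2)/4$ as $L\to\infty$. Keeping the given evaluation order can thus lose a factor of order $n$. It cannot lose more, since $T\leq\fma(\Pi)\leq nT$ for every partition.

\section{\sc Weighted Jacobian Chain Partitioning} \label{sec:W}

Adjoints tend to run more slowly than tangents. {\sc Weighted Jacobian Chain Partitioning} is the problem of Section~\ref{sec:P} for a fixed rational $\kappa\geq0$ and a fixed $\rho\geq1$, rational or infinite. Put
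\[
\alpha=\frac{2}{1+1/\rho}\in[1,2].
\]

\begin{lemma} \label{lem:round}
Every bracketing $B$ of $[0,T]$, with arbitrary real marks, can be replaced by a bracketing $B^*$ of $[0,T]$ with marks in $\{a_0,\ldots,a_r\}$ such that $\cost_h(B^*)\leq\alpha\cdot\cost_h(B)$.
\end{lemma}
\begin{proof}
All costs and rates refer to $h$. For a bracketing with rate function $c$, define
\[
\Phi_k=\int_0^{a_k}c+\alpha\int_{a_k}^Tc+(\text{cost of all products}),\qquad k=0,\ldots,r .
\]
Then $\Phi_0\leq\alpha\cdot\cost_h$ and $\Phi_r=\cost_h$. Fix $k\geq1$ and write $[a,b]=[a_{k-1},a_k]$. For any $B$ we construct a bracketing $B'$ with
\begin{equation} \label{eqn:step}
\Phi_k(B')\leq\Phi_{k-1}(B),
\end{equation}
each of whose marks is $a$, $b$, or a mark of $B$ outside $[a,b]$. Doing so for $k=1,\ldots,r$ in turn proves the lemma.

\paragraph{Candidates.}
Let $\theta$ range over the points of $(a,b)$ which are not marks of $B$. Define
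\[
\varphi_\theta(x)=\begin{cases} a & a\leq x<\theta\\ b & \theta<x\leq b\\ x & x\notin[a,b].\end{cases}
\]
This map is nondecreasing and fixes $0$ and $T$. Applying it to all marks of $B$ therefore gives a bracketing of $[0,T]$. Outside $[a,b]$, each step sweeps the same points as before. The step which swept $\theta$ now sweeps all of $(a,b)$.

Call $\theta$ \emph{local} if the anchor of that step in $B$ lies in $[a,b]$. In this case we make one repair. A tangent step now starts from the identity at $a$, and an adjoint step from the identity at $b$. Either one begins by accumulating the Jacobian of $[a,b]$. Accumulate this Jacobian in the cheaper of the two modes, at the rate
\[
\mu=\min\{h(a),\rho\,h(b)\},
\]
and then perform the rest of the step. No other cost changes.

Denote the result by $B_\theta$. Only finitely many different $B_\theta$ occur. With $c$ denoting the rate function of $B$, the rate of $B_\theta$ on $(a,b)$ is
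\[
\psi(\theta)=\begin{cases}\mu & \theta \text{ is local}\\ c(\theta) & \text{otherwise.}\end{cases}
\]

\paragraph{Products and sweeps outside $[a,b]$.}
Write $\Phi_{k-1}(B)=\alpha\int_a^bc+\Omega_0$. We claim that
\begin{equation} \label{eqn:omega}
\Phi_k(B_\theta)\leq(b-a)\,\psi(\theta)+\Omega(\theta)
\end{equation}
for a function $\Omega$ which has mean at most $\Omega_0$ over $(a,b)$, and which is nondecreasing if $h(a)>h(b)$.

The quantity $\Omega_0$ is a sum of terms. Each sweep contributes a nonnegative multiple of $h(s)$, where $s$ is its anchor, for the part swept outside $[a,b]$. The multiplier is the same in $\Phi_k(B_\theta)$. Each product with $x<y<z$ contributes $\kappa h(x)h(y)h(z)$. Free products remain free. We construct $\Omega$ term by term, according to the number of arguments of $h$ which lie in $[a,b]$. Below, $C\geq0$ collects the other factors.
\begin{enumerate}
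\item[(0)] A term with no such argument is unchanged.
\item[(1)] A term $C\,h(x)$ becomes $C\,h(\varphi_\theta(x))$. This equals $C\,h(b)$ for $\theta<x$ and $C\,h(a)$ for $\theta>x$, so it is nondecreasing if $h(a)>h(b)$. Its mean is $C\,h(x)$, because
\begin{equation} \label{eqn:aff}
h(x)=\frac{b-x}{b-a}\,h(a)+\frac{x-a}{b-a}\,h(b).
\end{equation}
\item[(2)] A term $C\,h(x)h(y)$ with $x<y$ becomes $C\,h(a)h(b)$ if $x<\theta<y$. Otherwise the product becomes free. If $h(a)>h(b)$, then we use the nondecreasing upper bound $C\,h(a)h(b)\mathbf 1_{\theta>x}$. By Equation~(\ref{eqn:aff}), its mean is
\[
C\cdot\frac{b-x}{b-a}\,h(a)\cdot h(b)\leq C\,h(x)h(y).
\]
If $h(a)\leq h(b)$, then we use $C\,h(a)h(b)\mathbf 1_{\theta<y}$. Its mean is
\[
C\cdot h(a)\cdot\frac{y-a}{b-a}\,h(b)\leq C\,h(x)h(y).
\]
\item[(3)] A product with all three arguments in $[a,b]$ becomes free.
\end{enumerate}
Summation proves the claim.

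\paragraph{Case $h(a)\leq h(b)$.}
For local $\theta$ we have $\mu=h(a)\leq c(\theta)$. Hence $\psi\leq c$ throughout. The mean of the right-hand side of (\ref{eqn:omega}) is at most $\int_a^bc+\Omega_0$. Some $B_\theta$ therefore satisfies (\ref{eqn:step}).

\paragraph{Case $h(a)>h(b)$.}
Let $\eta$ be the affine function with $\eta(a)=1$ and $\eta(b)=1/\rho$. It is nonincreasing, and its mean is $1/\alpha$. We check that
\begin{equation} \label{eqn:eta}
c(\theta)\geq\eta(\theta)\,\psi(\theta).
\end{equation}
If $\theta$ is not local, then $c(\theta)=\psi(\theta)$. If $\theta$ is local and swept by an adjoint, then $c(\theta)\geq\rho\,h(b)\geq\mu$. If $\theta$ is local and swept by a tangent, then the anchor lies in $[a,\theta)$, and so $c(\theta)\geq h(\theta)\geq\mu\,\eta(\theta)$. The last inequality compares two affine functions and holds at $a$ and at $b$. This proves (\ref{eqn:eta}).

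The function $\psi$ takes finitely many values. Its running minimum $\psi^*(\theta)=\min_{\theta'\leq\theta}\psi(\theta')$ is nonincreasing. Chebyshev's integral inequality for the two nonincreasing functions $\eta$ and $\psi^*$ gives
\begin{equation} \label{eqn:cheb}
\int_a^bc\ \geq\int_a^b\eta\,\psi^*\ \geq\ \frac1\alpha\int_a^b\psi^* .
\end{equation}
Let $B'$ minimize $\Phi_k$ among the $B_\theta$. For any $\theta$, apply (\ref{eqn:omega}) at a point $\theta'\leq\theta$ with $\psi(\theta')=\psi^*(\theta)$. Since $\Omega$ is nondecreasing,
\[
\Phi_k(B')\leq(b-a)\,\psi^*(\theta)+\Omega(\theta).
\]
Taking the mean over $\theta$ and using (\ref{eqn:cheb}) yields $\Phi_k(B')\leq\alpha\int_a^bc+\Omega_0$, which is (\ref{eqn:step}).
\end{proof}

\begin{theorem} \label{the:approx}
For every DAG, every $\rho\in[1,\infty]$ and every $\kappa\geq0$, we have $\fma(\Pi^*)\leq\alpha\cdot\OPT$.
\end{theorem}
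\begin{proof}
Let $B$ be an optimal bracketing of an optimal partition. Costs are monotone in the widths, and $h(e(S))\leq w(S)$ for all stages. Hence $\cost_h(B)\leq\OPT$. Lemma~\ref{lem:round} yields a bracketing with marks among the $a_k$ and cost at most $\alpha\cdot\OPT$. By Lemma~\ref{lem:nest}, it is a bracketing of the partition $\Pi^*$, whose true widths are the $h(a_k)$.
\end{proof}

We turn to lower bounds. An instance of the scheduling problem $1|\mathrm{prec}|\sum u_jC_j$ consists of $N$ jobs with processing times $p_j>0$, weights $u_j\geq0$ and a partial order $\prec$. A schedule $\sigma$ is a linear extension of $\prec$. The completion time $C_j(\sigma)$ is the total processing time of $j$ and the jobs before it. The aim is to minimize $Z(\sigma)=\sum_ju_jC_j(\sigma)$. Let $Z^*$ be the minimum, and put $P=\sum_jp_j$ and $U=\sum_ju_j$. We use three known facts.
\begin{enumerate}
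\item[(S1)] The problem is NP-hard for integer data bounded by a polynomial in $N$ \cite{L78,LR78}.
\item[(S2)] The jobs can be split in polynomial time into a sequence of blocks such that some optimal schedule processes the blocks in this order, and such that each block, as an instance of its own, satisfies $Z^*\geq UP/2$ \cite{Sid75,CM99,MQW03}.
\item[(S3)] Approximation within any constant below two is NP-hard under the hypothesis of Bansal and Khot \cite{BK09}.
\end{enumerate}
The hypothesis in (S3) is a variant of the Unique Games Conjecture with an additional expansion requirement. A proof of the standard conjecture has been announced \cite{O26}. We treat the variant as an assumption and use it only in part (c) below.

\begin{theorem} \label{the:hard}
Fix $\kappa\geq0$ and $\rho>1$. Put $\beta=1/(\rho-1)$, with $\beta=0$ for $\rho=\infty$. The following statements hold even for DAGs with in-degree at most two.
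\begin{enumerate}
\item[(a)] {\sc Weighted Jacobian Chain Partitioning} is NP-complete.
\item[(b)] A polynomial-time $\gamma$-approximation for it yields, for every $\varepsilon>0$, a polynomial-time approximation of $1|\mathrm{prec}|\sum u_jC_j$ within $\gamma+2\beta(\gamma-1)+\varepsilon$.
\item[(c)] Under the hypothesis of Bansal and Khot, no constant factor below $\alpha$ can be achieved in polynomial time unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a scheduling instance with integer data. Let $\nu$ be the numerator of $\rho-1$, or $\nu=1$ if $\rho=\infty$. Define the integers
\begin{gather*}
K=2\nu(2NP+1),\qquad R=\beta KU,\qquad W=R+KU+2N,\\
D=R+2KU+2N^2,\qquad L=WD+\lceil\kappa\rceil NW^3 .
\end{gather*}
For each job $j$, the DAG contains a directed path, called its \emph{spine}. The spine starts at a source of its own and continues with
\begin{enumerate}
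\item one vertex for each $i\prec j$, whose second argument is the vertex $o_i$ defined in item~4;
\item $Lp_j$ unary vertices, called the \emph{body} of $j$;
\item $Ku_j$ vertices, each with a new \emph{private} source as its second argument;
\item a unary vertex $o_j$, followed by a unary sink.
\end{enumerate}
Add $R$ isolated edges. Each of them contributes exactly one to the width of every stage. At most $D$ edges end outside the bodies. The size of the DAG is polynomial in $N$, $P$ and $U$.

\paragraph{From partitions to schedules.}
Given $\Pi$, order $V$ topologically so that all stages of $\Pi$ are prefixes. Let $\tau_j$ be the work of the prefix ending with the last vertex of the body of $j$. Sort the jobs by $\tau_j$. By item~1 this gives a schedule $\sigma$, and $\tau_j\geq L\,C_j(\sigma)$.

In any bracketing of $\Pi$, each point $t$ other than a mark has rate
\[
c(t)\geq R+K\sum_{j:\,\tau_j>t}u_j .
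\]
Indeed, the anchor of a tangent sweeping $t$ is a prefix with work less than $t$. All private sources of jobs with $\tau_j>t$ are still live there. An adjoint, if allowed, has rate at least $\rho R=R+KU$. Integration gives $\fma(\Pi)\geq RT+K\sum_ju_j\tau_j$. Since $T\geq LP$,
\begin{equation} \label{eqn:low}
\fma(\Pi)\geq LK\big(\beta UP+Z(\sigma)\big).
\end{equation}

\paragraph{From schedules to partitions.}
Number the jobs according to an optimal schedule. Let $F_j$ consist of the operations on the spine of $j$, and add the isolated edges to $F_N$. A finished job contributes at most two to the width. A job $i$ not yet started contributes $1+Ku_i$. Hence
\[
w_{j-1}\leq R+2N+K\sum_{i\geq j}u_i\leq W,\qquad j=1,\ldots,N+1 .
\]
Preaccumulate every $F_j'$ in tangent mode and multiply the results. The bodies cost at most $L(RP+2NP+KZ^*)$. The other edges cost at most $WD$ and the products at most $\kappa NW^3$, which is at most $L$ in total. As $2NP+1\leq K/2$,
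\begin{equation} \label{eqn:up}
\OPT\leq LK\big(\beta UP+Z^*+\tfrac12\big).
\end{equation}

\paragraph{Part (a).}
Let $z$ be an integer. By (\ref{eqn:low}) and (\ref{eqn:up}), $Z^*\leq z$ holds if and only if $\OPT\leq LK(\beta UP+z+\frac12)$. NP-hardness follows from (S1). A partition is a certificate which can be checked with Equation~(\ref{eqn:dp}).

\paragraph{Part (b).}
By (S2) it suffices to approximate each block, since concatenation adds the same nonnegative constant to the approximate and to the optimal value. Blocks of weight zero are trivial. Scale any other block so that $U=P=1$, and hence $Z^*\geq\frac12$.

For a positive integer $Q$ put $p_j'=\lceil Qp_j\rceil$, $u_j'=\lceil Qu_j\rceil$ and $\delta=(1+N/Q)^2-1$. Primes refer to the rounded instance. For every schedule $\sigma$,
\[
Q^2Z(\sigma)\leq Z'(\sigma)\leq\sum_j(Qu_j+1)(QC_j(\sigma)+N)\leq Q^2(Z(\sigma)+\delta).
\]
Moreover, $U'P'\leq Q^2(1+\delta)$ and $\frac12\leq Q^2\delta$. Run the $\gamma$-approximation on the DAG of the rounded instance. By (\ref{eqn:low}) and (\ref{eqn:up}), we obtain a schedule $\sigma$ with
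\[
Z'(\sigma)\leq\gamma\big(\min Z'+\tfrac12\big)+(\gamma-1)\beta U'P' .
\]
Division by $Q^2$ and $1\leq2Z^*$ give
\[
Z(\sigma)\leq\gamma(Z^*+2\delta)+(\gamma-1)\beta(1+\delta)\leq\big(\gamma+2\beta(\gamma-1)+O(\delta)\big)Z^* .
\]
A sufficiently large $Q=O(N/\varepsilon)$ gives the stated factor and a DAG of polynomial size.

\paragraph{Part (c).}
The expression $\gamma+2\beta(\gamma-1)$ increases strictly with $\gamma$ and equals two at $\gamma=\alpha$. The claim follows from (b) and (S3).
\end{proof}

\paragraph{Example.}
The constant in Theorem~\ref{the:approx} is sharp, independently of any complexity assumption. Let $\rho>1$ and apply the construction to $N$ unrelated jobs with $p_j=u_j=1$. The component of one job has the hull vertices $(0,K+1)$, $(L+2K,1)$ and $(L+2K+2,1)$. Width and work add over components, so the hull of $G$ is obtained by merging segments of equal slope. The first canonical elemental function therefore contains all $N$ bodies. Its rate is at least $R+KN$ in either mode. With (\ref{eqn:up}) we get
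\[
\frac{\fma(\Pi^*)}{\OPT}\geq\frac{(\beta+1)N^2}{\beta N^2+N(N+1)/2+1/2}\ \longrightarrow\ \frac{\beta+1}{\beta+1/2}=\alpha\qquad(N\to\infty).
\]

\section{\sc Limited-Memory Jacobian Chain Partitioning} \label{sec:M}

Return to $\rho=\kappa=1$. The limited-memory recurrence in \cite[Section~4]{N24} admits an adjoint step only if it sweeps at most $\overline M$ edges. The bound is tested for each step separately, and argument checkpoints are not charged. {\sc Limited-Memory Jacobian Chain Partitioning} asks for a partition which minimizes the value of that recurrence.

\begin{corollary} \label{cor:mem}
\begin{enumerate}
\item[(a)] If $\overline M\geq\max_vd(v)$, then the optimum equals the unconstrained optimum. It is attained by a refinement of $\Pi^*$ of length at most $r+2T/\overline M$, computable in time $T^{1+o(1)}$.
\item[(b)] If $\overline M=0$, then the problem is NP-complete, and $\Pi^*$ is optimal within the factor two. This factor is best possible in the sense of Theorem~\ref{the:hard}(c).
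\end{enumerate}
\end{corollary}
\begin{proof}
(a) Cut each canonical elemental function greedily, along any topological order, into pieces with at most $\overline M$ edges. Two consecutive pieces have more than $\overline M$ edges together, which bounds the length. Split each sweep of an optimal bracketing of $\Pi^*$ into steps across single pieces. All steps become feasible and the cost is unchanged. By Theorem~\ref{the:exact}, no partition does better even with unlimited memory.

(b) No adjoint step across an edge is feasible. Apply Theorems~\ref{the:approx} and~\ref{the:hard} with $\rho=\infty$.
\end{proof}

Part (a) does not cover the stricter model in which consecutive adjoint steps must share one tape.

\section{Case Study} \label{sec:cs}

The proofs of Lemma~\ref{lem:nest} and Theorem~\ref{the:approx} apply verbatim to any family of stages which contains $X$ and $V$ and is closed under union and intersection. The hull and the optimum are then taken within the family. This covers prescribed split positions, library calls that must not be cut, and any list of candidate positions along a fixed execution.

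The tunnel flow simulation in \cite[Section~6]{N24} provides a list of the last kind.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
$i$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
$x_i$ & 0 & 78172 & 102518 & 123608 & 198888 & 274868 & 284888\\
$w_i$ & \textbf{1531} & 1531 & \textbf{967} & 1011 & \textbf{751} & \textbf{1151} & \textbf{1531}\\
\hline
\end{tabular}
\end{center}
Vertices of the lower hull are shown in bold. For $\rho=\kappa=1$, Theorem~\ref{the:approx} says that positions $1$ and $3$ can be dropped without loss. On the remaining four elemental functions, the bracketing
\[
F'=\dot F_4\cdot\big((\dot F_3\cdot(I_{751}\cdot\bar F_2))\cdot\bar F_1\big)
\]
costs
\[
751\cdot96370+967\cdot75980+1151\cdot102518+1531\cdot10020=279185368\ \fma .
\]
This agrees with the optimum reported in \cite{N24}. It uses all three interior vertices of the hull. Splitting only at the narrowest position would cost $281030888\ \fma$. We have not computed the canonical partition of the full DAG, which may be cheaper still.

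\section{Conclusion and Outlook} \label{sec:concl}

In the cost model of matrix-free Jacobian chaining, the evaluation order, the split positions and the bracketing can be optimized jointly in polynomial time. The only cuts that matter are the vertices of the lower convex hull of width against work. Unless $\mathrm P=\mathrm{NP}$, exact tractability ends as soon as adjoints cost more than tangents. The canonical partition then loses at most the factor $2\rho/(\rho+1)$, for example $4/3$ if adjoints are twice as expensive. It can be computed once, before $\rho$ and $\kappa$ are measured. Several questions remain.

\paragraph{Charging for Checkpoints.}
Corollary~\ref{cor:mem} inherits the assumption that argument checkpoints are free. A common budget for tape and checkpoints would constrain the widths of the additional stages in the refinement. Our argument does not control these widths.

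\paragraph{Sparse Elemental Jacobians.}
With compression, the number of directions in a sweep depends on a sparsity pattern as well as on the width at the anchor. Lemma~\ref{lem:round} does not apply to such costs.

\paragraph{Experiments.}
Our results concern operation counts. Lemma~\ref{lem:alg} can be implemented with any maximum flow code. The gain in run time on tapes of real simulations has yet to be measured.

\end{document}
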